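\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ep}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L_0}
\newcommand{\E}{\mathbb E}
\newcommand{\nn}{\mathbf n}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{center}
{\Large\bf The Bias of Anchored Langevin Algorithms\\ Is the Noise Sensitivity of the Target}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Anchored Langevin algorithms sample $\pi\propto e^{-U}$ by running the dynamics of a smooth reference potential $U_0$ with the state dependent stepsize $\eta e^{U-U_0}$. They were designed for nonsmooth targets, yet their known guarantees are upper bounds that need Lipschitz coefficients. We determine their total variation bias, up to logarithmic factors, for every measurable $U$ such that $U-U_0$ is bounded. Let $\delta(\eta)$ be the largest total variation distance by which the reference dynamics moves $\pi$ within time $\eta$. With exact reference steps, the worst bias over stepsizes at most $\eta$ is of order $\delta(\eta)$. This holds for every ergodic reversible reference, with constants that depend on neither the dimension nor the spectral gap. For reflected anchored Langevin Monte Carlo (RALMC) on a convex body with $C^{1,1}$ boundary, the order is $\sqrt\eta+\delta(\eta)$. We also prove convergence of the last iterate in both cases. For potentials of bounded variation, which may be discontinuous, RALMC reaches total variation accuracy $\ep$ in $\widetilde{\mathcal O}(\ep^{-2})$ iterations, with polynomial dependence on the dimension and the other model parameters.
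\end{abstract}

\section{Introduction}

Consider the task of \textit{sampling} from
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-U(x)},\qquad x\in\cC\subseteq\mathbb R^d,
\end{equation}
when the potential has kinks or jumps, as happens with sparsity priors and with likelihoods built from indicator functions. \textit{Anchored Langevin dynamics} \cite{GNZZ25} never differentiates $U$. It uses a smooth \textit{reference potential} $U_0$ and the \textit{scaling factor} $a:=e^{U-U_0}$. For a convex set $\cC$ with outward normal $\nn$, Tu, Wang, Wang, Zhang and Zhu \cite{TWWZZ26} introduced the reflected version
\begin{equation}\label{eq:RALD}
dX_t=-a(X_t)\nabla U_0(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t-\nn(X_t)\,dL_t,
\end{equation}
where $L$ is the boundary local time. Its projected Euler scheme is \textit{reflected anchored Langevin Monte Carlo} (RALMC):
\begin{equation}\label{eq:RALMC}
x_{k+1}=\mathcal P_\cC\left(x_k-\eta a(x_k)\nabla U_0(x_k)+\sqrt{2\eta a(x_k)}\,\xi_{k+1}\right).
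\end{equation}
Here $\mathcal P_\cC$ is the Euclidean projection and the $\xi_k$ are independent standard Gaussian vectors. The case of a constant reference on the torus was proposed earlier in \cite{ERY24}. Underdamped and nonreversible variants appear in \cite{FNZ26,AWWZ26}, and related adaptive stepsize samplers in \cite{LLLH24,LLW25}.

The invariance of $\pi$ under \eqref{eq:RALD} comes from a time change and does not depend on smoothness of $U$. The analysis of the algorithms does. Both \cite{GNZZ25} and \cite{TWWZZ26} couple the scheme synchronously with the diffusion, and assume that $\sqrt a$ is Lipschitz. For RALMC, \cite{TWWZZ26} obtains $\widetilde{\mathcal O}(\ep^{-4})$ iterations in the 2-Wasserstein distance. That result needs either a dissipative drift or a constant reference, and in the second case its constants involve heat kernel quantities that are not shown to be polynomial in $d$. This leaves the basic question about the method open: \textit{which targets do anchored algorithms sample, and how accurately?}

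The general theory of Euler schemes does not answer it, because the roughness of $U$ enters the diffusion coefficient. Weak rates are known for H\"older diffusion coefficients \cite{MP91,KM17} and for measurable drifts with additive noise \cite{BJ20}. For discontinuous diffusion coefficients there are convergence theorems without rates \cite{Yan02,Zha19}. Synchronous coupling cannot give useful rates there: one jump in dimension one already makes the strong error of order at least $1/\log(1/\eta)$ \cite{MS26}. For smooth data, projection is known to limit the weak order to $1/2$ \cite{CPS98}. Polynomial bounds for projected Langevin Monte Carlo, the case $a\equiv1$, begin with \cite{BEL18}.

We read \eqref{eq:RALMC} as one Euler step, of length $\eta a(x_k)$, of the \textit{reference dynamics}
\begin{equation}\label{eq:RLD}
dY_t=-\nabla U_0(Y_t)\,dt+\sqrt2\,dW_t-\nn(Y_t)\,dL_t .
\end{equation}
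Let $(P_t)$ be its semigroup. To isolate the error caused by anchoring, we first study the \textit{exact step chain}
\begin{equation}\label{eq:exact}
x_{k+1}\sim Q_\eta(x_k,\cdot):=P_{\eta a(x_k)}(x_k,\cdot).
\end{equation}
In several cases this chain is itself a practical algorithm. With a constant reference it is the Euler scheme on the torus, and the Euler scheme with mirror reflection \cite{BGT04} on a box. With a Gaussian reference it takes explicit Ornstein--Uhlenbeck steps.

Our results are expressed through the quantity
\begin{equation}\label{eq:delta}
\delta(\eta):=\sup_{0\le t\le\eta}\TV(\pi P_t,\pi).
\end{equation}
We call it the \textit{noise sensitivity} of the target, after \cite{BKS99}. It involves only the target and the reference dynamics over one short time interval. We prove the following.

\begin{itemize}
\item For the exact step chain, the worst stationary bias over stepsizes at most $\eta$ is bounded above \textit{and below} by $\delta(\eta)$, up to powers of $\log(1/\delta(\eta))$ and of $\sup a/\inf a$ (Theorem~\ref{thm:bias}). The potential is only measurable and the reference is any ergodic reversible Markov process. No dimension, curvature or mixing constant appears.
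\item If the reference has Poincar\'e constant $C_P$ and $\delta(\eta)$ is small, the last iterate mixes in $\widetilde{\mathcal O}(1+C_P/\eta)$ steps, again with no dependence on the dimension (Theorem~\ref{thm:mixing}).
\item For RALMC itself the corresponding bias is $\widetilde\Theta(\sqrt\eta+\delta(\eta))$ (Theorem~\ref{thm:RALMC}). The upper bound extends to the last iterate from any starting point, with polynomial constants. Neither continuity of $U$ nor dissipativity is assumed.
\item Rates follow by estimating $\delta$ (Section~\ref{sec:rates}). Both algorithms are consistent for every bounded measurable $U-U_0$. Bounded variation gives order $1/2$, which RALMC cannot exceed. With exact steps, differences of convex Lipschitz functions give order one, while some $C^1$ potentials give only order $1/2$.
\end{itemize}

The upper bounds start from the telescoping of weak errors due to Talay and Tubaro \cite{TT90}. Three further arguments take the place of smoothness. The chain \eqref{eq:exact} is the reference process observed at well separated stopping times, which gives a priori density bounds. The local error is exactly a commutator of $a$ with the reference semigroup, and a bootstrap improves its size from $\sqrt\delta$ to $\delta$. Finally, analyticity in the stepsize lets us recover the regularity of $a$ from the smallness of the bias.

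\subsection*{Notations}

\begin{itemize}
\item $\TV(\mu,\nu):=\sup_D|\mu(D)-\nu(D)|$ and $\mu(f):=\int f\,d\mu$.
\item $\pi_0$ is the invariant law of the reference. The norms $\|\cdot\|_p$, the inner product $\langle\cdot,\cdot\rangle$ and adjoints refer to $L^p(\pi_0)$. Measures that are absolutely continuous with respect to $\pi_0$ are identified with their densities. For a function defined everywhere, $\|f\|_\infty$ is the supremum of $|f|$.
\item For $1<p<\infty$, we set $p':=p/(p-1)$ and $p^*:=\max\{p,p'\}$.
\item $C$ and $c$ are positive universal constants that may change from line to line.
\end{itemize}

\section{Main Results}

The next assumption is in force everywhere.

\begin{assumption}\label{as:ref}
The reference $(Y_t)$ is a strong Markov process with right continuous paths in a Polish space and a Borel transition semigroup $(P_t)$. It is reversible for a probability measure $\pi_0$. It is ergodic, meaning that its $L^2$ generator $\cL$ annihilates only constants. The function $a$ is Borel and $1\le a\le\kappa$ for some $\kappa\ge2$.
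\end{assumption}

The target is $\pi=w\pi_0$, where $w:=1/(Za)$ and $Z:=\pi_0(1/a)$. Thus $1/\kappa\le w\le\kappa$ and
\[
\delta(\eta)=\tfrac12\sup_{t\le\eta}\|w-P_tw\|_1 .
\]
For the reference \eqref{eq:RLD} we have $\pi_0\propto e^{-U_0}\one_\cC$, and $\pi$ is \eqref{eq:target}. The condition $a\ge1$ is a normalization, since adding a constant to $U$ only rescales $\eta$.

\subsection{Exact reference steps}\label{sec:exact}

Fix $\eta>0$ and measure time in units of $\eta$. Put
\[
A:=-\eta\cL,\qquad T_s:=e^{-sA}=P_{\eta s},\qquad S_s:=e^{-saA}.
\]
The operator $aA$ is self adjoint on $L^2(\pi)$, and its quadratic form is $Z^{-1}$ times the Dirichlet form of $A$. Hence $S_s$ is a symmetric Markov semigroup on $L^2(\pi)$. It is the semigroup of the anchored dynamics. For $0<t\le1$ define
\begin{gather*}
R_t(x,\cdot):=T_{ta(x)}(x,\cdot),\qquad Q:=R_1=Q_\eta,\qquad M_t:=\int_0^1R_{tr}\,dr,\\
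K_tG:=aR_tG-R_t(aG),\qquad V_t(x):=\int(a(x)-a(y))^2R_t(x,dy).
\end{gather*}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
|K_tG|^2\le V_t\,R_t(G^2).
\end{equation}

The estimates involve a free exponent $q\ge8$, later chosen of logarithmic size. We write
\[
\theta:=e^{-q},\qquad\bar\delta:=\delta(\eta)+\theta .
\]
The notations $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le(\kappa q)^CY$. The first lemma collects the consequences of analyticity.

\begin{lemma}[Operator bounds]\label{lem:op}
Let $1<p<\infty$, $s>0$, $0<t\le1$ and $j\ge1$. As operators on $L^p(\pi_0)$,
\[
\|A^jT_s\|\le j!\Big(\frac{p^*}s\Big)^j,\quad\|S_s\|\le\kappa,\quad\|AS_s\|\le\frac{\kappa p^*}s,\quad\|R_t\|\le C\kappa p^*,\quad\|QA\|\le C\kappa(p^*)^2 .
\]
If $f$ is bounded and $s\mapsto T_sf(x)$ is right continuous on $(0,\infty)$ for every $x$, then
\begin{equation}\label{eq:max}
\|f^\sharp\|_p\le C\kappa p^*\|f\|_p,\qquad\text{where}\quad f^\sharp:=\sup_{1/2\le s\le\kappa}|T_sf|.
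\end{equation}
For $u$ in the domain of $A$,
\begin{equation}\label{eq:dynkin}
u-R_tu=t\,aM_tAu .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:op}.\end{proof}

The chain is in general not reversible, and its invariant law is not explicit. Embedding it in the reference process still controls its averaged laws, whatever the roughness of $a$.

\begin{lemma}[Occupation bound]\label{lem:occ}
Let $1<p<\infty$ and let $\nu\in L^p$ be a probability density. For integers $0\le m<N$,
\begin{equation}\label{eq:occ}
\Big\|\sum_{k=m+1}^N\nu Q^k\Big\|_p\le C\kappa^2p^*N\,\|T_m\nu\|_p .
\end{equation}
The kernel $Q$ has an invariant law $\mu\ll\pi_0$. Every such law satisfies $\|\mu\|_p\le C\kappa^2p^*$ and
\begin{equation}\label{eq:palm}
\mu(aM_1G)=0\qquad\text{for all }G\in L^2\text{ with }\pi_0(G)=0 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:occ}.\end{proof}

Identity \eqref{eq:palm} is a form of the classical Palm inversion formula: the pieces of the reference path between consecutive iterates add up to $\pi_0$. It will remove the spectral gap from the bias estimate. The next two lemmas bound the commutator $K_t$ and express the local error through it.

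\begin{lemma}[Commutator bounds]\label{lem:comm}
For $0<t\le1$,
\[
\pi_0(V_t)\lesssim\bar\delta,\qquad|\pi(K_tG)|\lesssim\bar\delta\,\|G\|_q,\qquad\big\|\big(V_tR_t(G^2)\big)^{1/2}\big\|_{2q'}\lesssim\bar\delta^{1/2}\|G\|_{2q}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:comm}.\end{proof}

\begin{lemma}[Local error]\label{lem:local}
Let $f$ be bounded. Put $g_0:=f$ and $g_j:=S_{j+\theta}f$ for $j\ge1$. There are functions $F$ and $G_s$, $s\ge0$, with $\|F\|_p\lesssim\theta\|f\|_p$ and $\|G_s\|_p\lesssim\|f\|_p$ for all $2\le p\le2q$, such that for every $j\ge0$
\begin{equation}\label{eq:local}
Qg_j-g_{j+1}=\one_{\{j=0\}}\big(aQAF-K_1G_0\big)-\int_j^{j+1}K_{j+1-s}G_s\,\frac{ds}{s+\theta}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:local}.\end{proof}

For the lower bounds we need a converse. If $\pi$ nearly satisfies \eqref{eq:palm} at all smaller stepsizes and is nearly invariant, then it has small noise sensitivity.

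\begin{lemma}[Converse estimate]\label{lem:conv}
Let $\beta\ge\theta$. Suppose that $\TV(\pi Q,\pi)\le\beta$, and that $|\pi_0(M_rG)|\le\beta$ whenever $0<r\le1$, $|G|\le1$ and $\pi_0(G)=0$. Then $\delta(\eta)\lesssim\beta$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:conv}.\end{proof}

For each $\tau>0$ let $\pi_\tau\ll\pi_0$ be any invariant law of $Q_\tau$. We can now state the first main result.

\begin{theorem}[Bias equals noise sensitivity]\label{thm:bias}
Under Assumption~\ref{as:ref}, suppose that $\pi\ne\pi_0$, so that $\delta:=\delta(\eta)>0$. There is a universal constant $C$ such that, for every $\eta>0$,
\begin{equation}\label{eq:bias}
\frac{\delta}{\big(\kappa\log(e/\delta)\big)^C}\ \le\ \sup_{0<\tau\le\eta}\TV(\pi_\tau,\pi)\ \le\ \big(\kappa\log(e/\delta)\big)^C\,\delta .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:bias}.\end{proof}

Both inequalities hold for each individual target. They apply to infinite dimensional references and to references that mix arbitrarily slowly. A spectral gap is needed only to bound the time to equilibrium. We say that the reference has Poincar\'e constant $C_P$ if $\operatorname{Var}_{\pi_0}(f)\le C_P\langle f,-\cL f\rangle$ on the domain of $\cL$.

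\begin{theorem}[Mixing of the last iterate]\label{thm:mixing}
Under Assumption~\ref{as:ref}, let the reference have Poincar\'e constant $C_P$. Let $\chi^2(\nu\|\pi)<\infty$ and $0<\ep\le1/2$, and put
\[
\ell:=\log\frac{\kappa\,(2+\chi^2(\nu\|\pi))\,(2+C_P/\eta)}{\ep}.
\]
There is a universal $C$ such that, if $\delta(\eta)\le(\kappa\ell)^{-C}$ and $k\ge C\ell^2(1+C_P/\eta)$, then $\TV(\nu Q_\eta^k,\pi_\eta)\le\ep$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:mixing}.\end{proof}

\subsection{Projected Euler steps}\label{sec:proj}

We turn to RALMC, with the reference \eqref{eq:RLD}. A single number $\Gamma$ will bound all model parameters.

\begin{assumption}\label{as:geo}
The set $\cC$ is compact and convex, has diameter at most $\Gamma$, and contains a ball of radius $1/\Gamma$. Its boundary is $C^{1,1}$, with $|\nn(p)-\nn(p')|\le\Gamma|p-p'|$. The reference potential is in $C^2(\cC)$, with $|\nabla U_0|\le\Gamma$ and $\|\nabla^2U_0\|_{\rm op}\le\Gamma$. Moreover $d\le\Gamma$, $\kappa\le\Gamma$, and the Poincar\'e constant of $\pi_0$ satisfies $C_P\le\Gamma$.
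\end{assumption}

The standing assumptions of \cite{TWWZZ26} for the continuous dynamics imply this for some $\Gamma$. Here $U$ is still only measurable.

Let $\hat Q=\hat Q_\eta$ be the kernel of \eqref{eq:RALMC}. It dominates a multiple of Lebesgue measure on $\cC$, so it has a unique invariant law $\hat\pi_\eta$. This law charges $\partial\cC$, and Lemma~\ref{lem:occ} does not apply to it. For $0<\eta\le\Gamma^{-3}$ set
\[
q:=8\Gamma^2\log(\Gamma/\eta),\qquad\varrho:=\Gamma^2q\sqrt\eta,\qquad\cB:=\{x\in\cC:\operatorname{dist}(x,\partial\cC)\le\varrho\},
\]
and $\|u\|_*:=\|u\|_q+\|\cL u\|_q$. Then $\theta\le\eta^2$. In this subsection and its proofs, $\lesssim$ and $O(\cdot)$ hide a factor $(\Gamma q)^C$. In the next three lemmas we assume $\varrho\le1/(8\Gamma)$.

The first lemma controls normal derivatives near the boundary, using only an $L^q$ bound on $\cL u$. This matters because $\cL S_sf$ is as rough as $a$.

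\begin{lemma}[Smoothing and normal derivatives]\label{lem:smooth}
For $t>0$,
\begin{equation}\label{eq:smooth}
\|\nabla P_tf\|_\infty\le C(\Gamma+1/t)^{1/2}\|f\|_\infty,\qquad\|P_tf\|_\infty\le C\max\{1,\eta/t\}^{1/4}\|f\|_q .
\end{equation}
If $\|u\|_*\le1$, then $u\in C^1(\cC)$, $\|u\|_\infty+\|\nabla u\|_\infty\lesssim1$, and
\begin{equation}\label{eq:normal}
|\nn(p)\cdot\nabla u(x)|\lesssim\sqrt\eta\qquad\text{for }p\in\partial\cC,\ x\in\cC,\ |x-p|\le2\varrho .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:smooth}.\end{proof}

Projection and reflection differ mainly in the normal direction, so \eqref{eq:normal} gives a sharp comparison of the two kernels.

\begin{lemma}[One step comparison]\label{lem:step}
For every $x\in\cC$,
\[
\TV\big(\hat Q(x,\cdot),Q(x,\cdot)\big)\lesssim\one_\cB(x)+\sqrt\eta,\qquad|\hat Qu(x)-Qu(x)|\lesssim\eta\big(\one_\cB(x)+\sqrt\eta\big)\|u\|_* .
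\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:step}.\end{proof}

This comparison yields a substitute for Lemma~\ref{lem:occ}.

\begin{lemma}[Occupation bounds for RALMC]\label{lem:occ2}
Let $\nu$ be any law on $\cC$ and let $N\ge1/\eta$. Put $\bar\nu:=N^{-1}\sum_{k<N}\nu\hat Q^k$ and $\zeta:=\sqrt\eta+1/(N\eta)$. Then:
\begin{enumerate}[(i)]
\item $\bar\nu(\cB)\lesssim\sqrt\eta$;
\item $|\bar\nu(aM_1G)|\lesssim\zeta\|G\|_\infty$ if $\pi_0(G)=0$;
\item $\bar\nu(F)\lesssim\pi_0(F)+\zeta\|F\|_\infty$ for every bounded Borel $F\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:occ2}.\end{proof}

Together with Lemmas~\ref{lem:comm}--\ref{lem:conv}, these estimates determine the bias of RALMC.

\begin{theorem}[Bias and convergence of RALMC]\label{thm:RALMC}
Under Assumptions~\ref{as:ref} and~\ref{as:geo}, let $0<\eta\le\Gamma^{-3}$. There is a universal $C$ such that the following hold with $\mathsf P:=(\Gamma\log(\Gamma/\eta))^C$.
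\begin{enumerate}[(i)]
\item $\TV(\hat\pi_\eta,\pi)\le\mathsf P\,(\sqrt\eta+\delta(\eta))$.
\item For every initial law $\nu$ and every $k\ge0$,
\[
\TV(\nu\hat Q_\eta^k,\pi)\le2^{-\lfloor k\eta/\mathsf P\rfloor}+\mathsf P\,\big(\sqrt\eta+\delta(\eta)\big).
\]
\item There is $c_\Gamma>0$, depending only on $\Gamma$, such that $\TV(\hat\pi_\eta,\pi)\ge c_\Gamma\sqrt\eta$ and
\[
\sup_{0<\tau\le\eta}\TV(\hat\pi_\tau,\pi)\ge\frac{c_\Gamma}{\mathsf P}\big(\sqrt\eta+\delta(\eta)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:RALMC}.\end{proof}

\subsection{Explicit rates and iteration complexity}\label{sec:rates}

It remains to estimate $\delta$. In this subsection the reference is \eqref{eq:RLD} on a closed convex set with nonempty interior, possibly $\mathbb R^d$. We assume that $U_0$ is $C^2$ with $\|\nabla^2U_0\|_{\rm op}\le L_0$. Write $h:=U-U_0$, and write $\pi_0(x)$ for the Lebesgue density of $\pi_0$. Part~(ii) below is the semigroup inequality of Ledoux \cite{Led94}.

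\begin{proposition}\label{prop:delta}
\begin{enumerate}[(i)]
\item $\delta(\eta)\to0$ as $\eta\to0$, and $\delta(\eta)\ge\eta\,\delta(1)/2$ for $\eta\le1$.
\item If $h$ has weighted variation $\mathcal V:=\int_{\operatorname{int}\cC}\pi_0(x)\,d|Dh|(x)<\infty$, then $\delta(\eta)\le C\kappa\mathcal V\sqrt\eta$ for $\eta\le1/L_0$.
\item If $h$ is a difference of two convex $\Lambda$-Lipschitz functions, then $\delta(\eta)\le\kappa^C\Lambda\mathcal S\,\eta$, where $\mathcal S:=\int_\cC|\nabla\pi_0|+\int_{\partial\cC}\pi_0$.
\item If $w=w_1$ on a Borel set $D$ and $w=w_0$ off $D$, then $\delta(\eta)=|w_1-w_0|\,\mathbb P_{\pi_0}(Y_0\in D,\,Y_\eta\notin D)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:delta}.\end{proof}

By (i), both algorithms are consistent for every bounded measurable $h$, and exact steps cannot exceed order one unless $\pi=\pi_0$. Part (iii) covers the $\ell_1$, SCAD and MCP penalties on bounded sets. In (ii), $\mathcal V$ is at most the Lipschitz constant of $h$. For a standard Gaussian reference and $h$ the indicator of an intersection of $m$ half spaces, Nazarov's perimeter bound (see \cite{KOS08}) gives $\mathcal V\le C\sqrt{\log(2m)}$ in every dimension.

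The lower bounds show that regularity is needed for any rate. On the unit circle with a constant reference, take $h=\text{const}+\sum_jc_j\cos(2^jx)$ with $\sum_j|c_j|\le1$. Testing against $\cos(2^jx)$ and using \eqref{eq:chain} below gives $\delta(4^{-j})\ge c|c_j|$. The choice $c_j=2^{-j}j^{-2}$ is a $C^1$ potential whose order in total variation is only $1/2$. Sparse sequences $(c_j)$ give continuous potentials for which the bias decays arbitrarily slowly along a sequence of stepsizes.

\begin{corollary}[Iteration complexity]\label{cor:complexity}
Let $0<\ep\le1/2$. For a suitable stepsize, $\TV(\mathrm{Law}(x_k),\pi)\le\ep$ holds with the following numbers of iterations.
\begin{enumerate}[(i)]
\item For RALMC under Assumption~\ref{as:geo}, with $\mathcal V\le\Gamma$ and any initial law,
\[
k\le\big(\Gamma\log(\Gamma/\ep)\big)^C\,\ep^{-2}.
\]
\item For the exact step chain with $C_P<\infty$ and $\chi^2(\mathrm{Law}(x_0)\|\pi)<\infty$,
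\[
k=\widetilde{\mathcal O}\big(1+C_PL_0+\kappa^CC_P\mathcal V^2\ep^{-2}\big)\qquad\text{or}\qquad k=\widetilde{\mathcal O}\big(1+\kappa^CC_P\Lambda\mathcal S\,\ep^{-1}\big),
\]
in cases (ii) and (iii) of Proposition~\ref{prop:delta} respectively. Here $\widetilde{\mathcal O}$ hides only logarithms of the displayed parameters and of the initial divergence.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{pf:complexity}.\end{proof}

By Theorem~\ref{thm:RALMC}(iii), the stepsize $\eta\approx\ep^2$ used in (i) is of the largest possible order, up to logarithms. Since $\mathcal W_2^2\le\Gamma^2\,\TV$, part (i) also gives the $\widetilde{\mathcal O}(\ep^{-4})$ Wasserstein complexity of \cite{TWWZZ26}, now with polynomial constants and for discontinuous potentials.

\section{Conclusion}

Up to logarithms, the accuracy of an anchored algorithm is decided by how far the reference dynamics moves the target in one step. Projection adds a term $\sqrt\eta$. This identifies the bounded perturbations of the reference that the method samples at any given order.

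Some limits of these results should be kept in mind. The constants are polynomial in $\kappa$, hence exponential in the oscillation of $U-U_0$, and we have not optimized any exponent. The lower bounds involving $\delta$ concern the worst stepsize in $(0,\eta]$. We analyze the unweighted iterates that anchored algorithms return. Schemes that put the scaling factor into weights or holding times \cite{ERY24,LLW25} behave differently, and we claim no advantage over them. Nonreversible references are not covered.

\appendix

\section{Technical Proofs}

Two elementary inequalities are used repeatedly. First, if $|F|\le B$ and $1-2/q\le1/p\le1$, then
\begin{equation}\label{eq:interp}
\|F\|_p\le e^2\big(\|F\|_1+B\theta\big).
\end{equation}
Indeed, for $B=1$ we have $\|F\|_p\le\|F\|_1^{1-2/q}$, and $x^{1-2/q}\le e^2(x+\theta)$ for $x\ge0$.

Second, if $|v|\le\kappa$ and $\Psi$ is $C^{1,1}$ on an interval containing the range of $v$, then
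\begin{equation}\label{eq:chain}
\|\Psi(v)-P_t\Psi(v)\|_1\le\big(\|\Psi'\|_\infty+\kappa\|\Psi''\|_\infty\big)\|v-P_tv\|_1 .
\end{equation}
To see this, expand $\Psi(v(y))$ to first order at $v(x)$ and integrate against $P_t(x,dy)$. The remainder is controlled by
\[
\iint(v(y)-v(x))^2P_t(x,dy)\,\pi_0(dx)=2\langle v,v-P_tv\rangle\le2\kappa\|v-P_tv\|_1 .
\]

\subsection{Proof of Lemma~\ref{lem:op}}\label{pf:op}

By Stein's theorem \cite[Chapter~III]{Ste70}, a symmetric Markov semigroup extends to an analytic family of contractions of $L^p$ on the sector $|\arg z|<\frac\pi2(1-|2/p-1|)$. This sector contains the disc of radius $s/p^*$ about $s$. Cauchy's estimate gives the bound on $A^jT_s$. The same argument applies to $S_s$ on $L^p(\pi)$. Changing the measure to $\pi_0$ costs at most a factor $\kappa$, and $|AS_sf|\le|aAS_sf|$.

Let $f$ be as in \eqref{eq:max}. For almost every $x$, the identity
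\[
T_sf(x)=T_{t/2}f(x)-\int_{t/2}^sAT_rf(x)\,dr
\]
holds for all rational $s\ge t/2$, and then for all $s\ge t/2$ by right continuity. Therefore
\[
\Big\|\sup_{t/2\le s\le\kappa t}|T_sf|\Big\|_p\le\big(1+p^*\log(2\kappa)\big)\|f\|_p .
\]
This proves \eqref{eq:max}. It also gives $\|R_tf\|_p\le C\kappa p^*\|f\|_p$ for bounded continuous $f$. Hence $\pi_0R_t\ll\pi_0$, and the bound extends to all of $L^p$.

For a curve $H\in C^1([1,\kappa];L^p)$ put
\[
H_a:=H_1+\int_1^\kappa\one_{\{a>\lambda\}}\,\partial_\lambda H_\lambda\,d\lambda .
\]
This is the value at $\lambda=a(x)$ of the version of $H_\lambda(x)$ that is continuous in $\lambda$. The map $H\mapsto H_a$ is linear and bounded, so it commutes with Bochner integrals. For $H_\lambda=T_{t\lambda}f$ it gives $R_tf$, first for bounded continuous $f$ and then by density. All substitutions $\lambda=a$ below are understood in this sense.

Taking $H_\lambda=AT_\lambda f$ gives the bound on $QA$. Substituting $\lambda=a$ in $u-T_{t\lambda}u=t\lambda\int_0^1T_{tr\lambda}Au\,dr$ gives \eqref{eq:dynkin}. \qed

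\subsection{Proof of Lemma~\ref{lem:occ}}\label{pf:occ}

Run the reference from $\nu$, with time measured in units of $\eta$. Put $\sigma_0=0$ and $\sigma_{k+1}=\sigma_k+a(Y_{\sigma_k})$. By the strong Markov property, $Y_{\sigma_k}$ has law $\nu Q^k$.

Let $F\ge0$ be bounded and continuous, and let $0\le t\le1/2$. At time $\sigma_k+t$, the time remaining until $\sigma_{k+1}$ is known and lies in $[1/2,\kappa]$. Hence $\E F(Y_{\sigma_{k+1}})\le\E F^\sharp(Y_{\sigma_k+t})$. For $m\le k<N$, the intervals $[\sigma_k,\sigma_k+1/2]$ are disjoint subsets of $[m,\kappa N]$. Averaging over $t$ and summing over $k$ gives
\[
\sum_{k=m+1}^N\nu Q^k(F)\le2\int_m^{\kappa N}\E F^\sharp(Y_s)\,ds\le2\kappa N\,\|T_m\nu\|_p\,\|F^\sharp\|_{p'} .
\]
Now \eqref{eq:occ} follows from \eqref{eq:max} and duality.

In particular the averages $N^{-1}\sum_{k=1}^N\pi_0Q^k$ are bounded in $L^2$. Any weak limit point is an invariant probability density.

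Let $\mu$ be any invariant density and put $\mu_B:=\min\{\mu,B\}$. The function $m^{-1}\sum_{k=m+1}^{2m}\mu_BQ^k$ is at most $\mu$ and has mass $\pi_0(\mu_B)$. By ergodicity, $\|T_m\mu_B\|_p\to\pi_0(\mu_B)\le1$. So for large $m$ this function has $L^p$ norm at most $C\kappa^2p^*$. As $B\to\infty$ these functions converge to $\mu$ in $L^1$, and Fatou's lemma gives the bound on $\|\mu\|_p$.

By invariance and \eqref{eq:dynkin}, $\mu(aM_1Au)=0$ for every $u$ in the domain of $A$. By ergodicity, the range of $A$ is dense among the mean zero functions in $L^2$. Since $M_1$ is bounded on $L^2$ and $\mu\in L^2$, we obtain \eqref{eq:palm}. \qed

\subsection{Proof of Lemma~\ref{lem:comm}}\label{pf:comm}

Call $g$ \textit{admissible} if $g=\Phi(a)$ with $\|\Phi\|_{C^{1,1}[1,\kappa]}\lesssim1$. Since $a=1/(Zw)$, inequalities \eqref{eq:chain} and \eqref{eq:interp} give
\[
\sup_{s\le1}\|g-T_sg\|_{q'}\lesssim\bar\delta
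\]
for admissible $g$. Put $\bar g:=t^{-1}\int_0^tT_rg\,dr$, so that $tA\bar g=g-T_tg$. For $j=1,2,3$ and $\lambda\ge1$,
\[
(tA)^jT_{t\lambda}g=(tA)^{j-1}T_{t\lambda}(g-T_tg)+(tA)^jT_{t\lambda}(g-\bar g).
\]
By Lemma~\ref{lem:op}, this has $L^{q'}$ norm $\lesssim\bar\delta$.

Apply Taylor's formula to $\lambda\mapsto T_{t\lambda}$ at $\lambda=1$, substitute $\lambda=a$, and take adjoints:
\[
R_t^*g=T_tg-tAT_t\big((a-1)g\big)+\tfrac12(tA)^2T_t\big((a-1)^2g\big)-\tfrac12\int_1^\kappa(tA)^3T_{t\lambda}\big((a-\lambda)_+^2g\big)\,d\lambda .
\]
The functions $(a-1)g$, $(a-1)^2g$ and $(a-\lambda)_+^2g$ are again admissible. Hence
\begin{equation}\label{eq:Rstar}
\|R_t^*g-g\|_{q'}\lesssim\bar\delta\qquad\text{for admissible }g .
\end{equation}
The first two claims follow from \eqref{eq:Rstar} and the identities
\begin{align*}
\pi_0(V_t)&=\langle R_t^*1-1,a^2\rangle-2\langle R_t^*a-a,a\rangle,\\
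\pi(K_tG)&=\big\langle(R_t^*(aw)-aw)-a(R_t^*w-w),\,G\big\rangle .
\end{align*}
For the third, let $1/p=1-2/q$. H\"older's inequality, \eqref{eq:interp} and $V_t\le\kappa^2$ give
\[
\|V_tR_t(G^2)\|_{q'}\le\|V_t\|_p\,\|R_t(G^2)\|_q\lesssim\bar\delta\,\|G\|_{2q}^2 .
\]
Taking square roots finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{pf:local}

Let $g=S_{j+\theta}f$ and $\lambda\in[1,\kappa]$. Differentiating $r\mapsto T_{\lambda(1-r)}S_rg$ in $L^2$ gives
\begin{equation}\label{eq:duhamel}
S_1g-T_\lambda g=\int_0^1T_{\lambda(1-r)}\big[(\lambda-a)AS_rg\big]\,dr .
\end{equation}
Since $AS_rg$ is bounded in $L^2$, the integral converges in $C^1([1,\kappa];L^2)$. Substituting $\lambda=a$ yields
\[
S_1g-Qg=\int_0^1K_{1-r}AS_rg\,dr .
\]
With $G_s:=(s+\theta)AS_{s+\theta}f$ for $s>0$, this is \eqref{eq:local} for $j\ge1$.

For $j=0$ we must add $Q(f-S_\theta f)$. Put $F:=\int_0^\theta S_rf\,dr$ and $G_0:=AF=(f-S_\theta f)/a$. Then
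\[
Q(f-S_\theta f)=Q(aG_0)=aQAF-K_1G_0 .
\]
The bounds on $F$ and $G_s$ follow from Lemma~\ref{lem:op}. \qed

\subsection{Proof of Lemma~\ref{lem:conv}}\label{pf:conv}

\emph{Times in $[\theta,1]$.} Fix $0<s\le1$ and $G$ with $|G|\le1$ and $\pi_0(G)=0$. For $0<r\le s/(4\kappa)$, the Taylor series of the semigroup at $s$ gives
\[
\pi_0(M_rT_sG)=\sum_{j\ge1}\frac{(-r)^j}{(j+1)!}\,\langle a^j,A^jT_sG\rangle .
\]
By Lemma~\ref{lem:op} with $p=2$, the $j$th term has modulus at most $2^{-j}$. By the hypothesis applied to $T_sG$, the left side has modulus at most $\beta$. So the truncation at degree $J=\lceil2q\rceil$ is a polynomial bounded by $2\beta$ on $[0,s/(4\kappa)]$.

Markov's inequality states that a polynomial of degree $J$ on an interval of length $l$ has derivative at most $2J^2/l$ times its supremum norm. At $r=0$ it gives $|\langle AT_sa,G\rangle|\lesssim\beta/s$. Since $AT_sa$ has mean zero, $\|AT_sa\|_1\lesssim\beta/s$. Integrating in $s$,
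\begin{equation}\label{eq:lowfreq}
\|T_\theta a-T_sa\|_1\lesssim\beta,\qquad\theta\le s\le1 .
\end{equation}

\emph{Times in $[0,\theta]$.} The operator $QA$ is bounded on $L^2$, so $Q^*w$ lies in the domain of $A$ and $\|AQ^*w\|_2\lesssim1$. For $s\le\theta$ it follows that
\[
\|w-T_sw\|_1\le2\|w-Q^*w\|_1+s\|AQ^*w\|_2\lesssim\beta .
\]
By \eqref{eq:chain}, also $\|a-T_sa\|_1\lesssim\beta$ for $s\le\theta$. By \eqref{eq:lowfreq} this extends to all $s\le1$. A last use of \eqref{eq:chain}, from $a$ back to $w$, gives $\delta(\eta)\lesssim\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}\label{pf:bias}

\emph{Upper bound.} Let $\mu=\pi_\eta$. By Lemma~\ref{lem:occ}, $\|\mu\|_q\lesssim1$. For $2\le p\le2q$ define
\[
\Theta_p:=\sup\big\{|\mu(K_tG)|:\ 0<t\le1,\ \|G\|_p\le1\big\}.
\]
Let $f$ be bounded with $\pi(f)=0$, and let $n=\lceil e^q\rceil$. By invariance,
\[
\mu(f)=\mu(g_n)+\sum_{j<n}\mu(Qg_j-g_{j+1}).
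\]
Since $\int_0^nds/(s+\theta)\le Cq$, Lemmas~\ref{lem:op} and~\ref{lem:local} show that the sum is $\lesssim(\Theta_p+\theta)\|f\|_p$.

The function $g_n$ need not be small, because there is no spectral gap. However $\pi_0(g_n/a)=Z\pi(g_n)=0$, so \eqref{eq:palm} applies to $g_n/a$. Using $aR_t(g_n/a)=R_tg_n+K_t(g_n/a)$, we get
\[
\mu(g_n)=\mu(g_n-M_1g_n)-\int_0^1\mu\big(K_t(g_n/a)\big)\,dt .
\]
By \eqref{eq:dynkin}, $\|g_n-M_1g_n\|_2\lesssim\|Ag_n\|_2\lesssim\theta\|f\|_2$. After centering and approximation, we conclude that
\begin{equation}\label{eq:boot}
|\mu(f)-\pi(f)|\lesssim(\Theta_p+\theta)\|f\|_p\qquad\text{for all }f\in L^p,\quad2\le p\le2q .
\end{equation}

We use \eqref{eq:boot} twice. By \eqref{eq:CS}, H\"older's inequality, \eqref{eq:interp} and Lemma~\ref{lem:comm},
\[
|\mu(K_tG)|^2\le\mu(V_t)\,\mu\big(R_t(G^2)\big)\lesssim\|V_t\|_{q'}\|G^2\|_{q'}\lesssim\bar\delta\,\|G\|_{2q'}^2 .
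\]
Thus $\Theta_{2q'}\lesssim\bar\delta^{1/2}$. Now apply \eqref{eq:boot} with $p=2q'$ to the function $f=K_tG$. Lemma~\ref{lem:comm} gives
\[
|\mu(K_tG)|\lesssim|\pi(K_tG)|+\bar\delta^{1/2}\|K_tG\|_{2q'}\lesssim\bar\delta\,\|G\|_{2q} .
\]
Thus $\Theta_{2q}\lesssim\bar\delta$, and \eqref{eq:boot} with $p=2q$ gives $\TV(\mu,\pi)\lesssim\bar\delta$. The same holds at every stepsize $\tau\le\eta$, and $\delta(\tau)\le\delta(\eta)$. Writing $b$ for the supremum in \eqref{eq:bias}, we have shown
\begin{equation}\label{eq:up}
b\le(\kappa q)^C(\delta+e^{-q})\qquad\text{for all }q\ge8 .
\end{equation}

\emph{Lower bound.} Invariance of $\pi_\eta$ gives $\TV(\pi Q,\pi)\le2b$. Let $|G|\le1$ and $\pi_0(G)=0$. At stepsize $r\eta$, identity \eqref{eq:palm} reads $\pi_{r\eta}(aM_rG)=0$. Therefore
\[
|\pi_0(M_rG)|=Z\,\big|(\pi-\pi_{r\eta})(aM_rG)\big|\le2\kappa b .
\]
Lemma~\ref{lem:conv} with $\beta=2\kappa b+\theta$ gives
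\begin{equation}\label{eq:low}
\delta\le(\kappa q)^C(b+e^{-q})\qquad\text{for all }q\ge8 .
\end{equation}
Choose $q=C_1\log(\kappa/\delta)$, with $C_1$ universal and so large that $(\kappa q)^Ce^{-q}\le\delta/2$. Then \eqref{eq:up} and \eqref{eq:low} give \eqref{eq:bias}. \qed

\subsection{Proof of Theorem~\ref{thm:mixing}}\label{pf:mixing}

Put $\gamma:=\min\{1,\eta/C_P\}$. Since $a\ge1$,
\[
\operatorname{Var}_\pi(f)\le Z^{-1}\operatorname{Var}_{\pi_0}(f)\le(\gamma Z)^{-1}\langle f,Af\rangle=\gamma^{-1}\pi(f\,aAf).
\]
Hence
\begin{equation}\label{eq:gap}
\|S_sf\|_2\le\kappa e^{-\gamma s}\qquad\text{if }|f|\le1\text{ and }\pi(f)=0 .
\end{equation}
Take $q=C_1\ell$ with $C_1$ a large universal constant, and $n=\lceil q/\gamma\rceil$. Then $n\le e^q$.

\emph{Step 1. If $\rho$ is a probability density with $\|\rho\|_2\le e^q$, then $\TV(\rho Q^{3n},\pi_\eta)\le1/4$.}

We have $\|T_n\rho\|_2\le2$. By \eqref{eq:occ}, the function $\bar\rho:=n^{-1}\sum_{k=n+1}^{3n}\rho Q^k$ satisfies $\|\bar\rho\|_2\lesssim1$. For each $2n<m\le3n$ choose $f^m$ with $|f^m|\le1$, $\pi(f^m)=0$ and $\rho Q^m(f^m)=\TV(\rho Q^m,\pi)$. Let $g_j^m$, $F^m$ and $G_s^m$ be the functions attached to $f^m$ by Lemma~\ref{lem:local}. Then
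\begin{equation}\label{eq:tele}
\rho Q^m(f^m)=\rho Q^{m-n}(g_n^m)+\sum_{j<n}\rho Q^{m-j-1}\big(Qg_j^m-g_{j+1}^m\big).
\end{equation}
Averaging over $m$ gives
\[
\frac1n\sum_m\TV(\rho Q^m,\pi)\le\|\bar\rho\|_2\Big(\big\|\max_m|g_n^m|\big\|_2+\sum_{j<n}\big\|\max_m|Qg_j^m-g_{j+1}^m|\big\|_2\Big).
\]
By \eqref{eq:gap} and Lemma~\ref{lem:op}, the maxima of $|g_n^m|$ and of $|aQAF^m|$ have $L^2$ norm $\lesssim\sqrt n\,\theta\le\theta^{1/2}$. The function $\bar G_s:=\max_m|G_s^m|$ satisfies $\|\bar G_s\|_{2q}\lesssim n^{1/(2q)}\lesssim1$. By \eqref{eq:CS} and Lemma~\ref{lem:comm},
\[
\big\|\max_m|K_tG_s^m|\big\|_2\le\big\|\big(V_tR_t(\bar G_s^2)\big)^{1/2}\big\|_2\lesssim\bar\delta^{1/2}.
\]
So some $m\le3n$ has $\TV(\rho Q^m,\pi)\lesssim\bar\delta^{1/2}$. By \eqref{eq:up}, also $\TV(\rho Q^m,\pi_\eta)\lesssim\bar\delta^{1/2}$. Since $\kappa\le e^\ell$, this is at most $1/4$ if we first take $C_1$ large and then take the constant in the hypothesis on $\delta$ large. The distance to $\pi_\eta$ does not increase with the number of steps, which proves Step~1.

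\emph{Step 2. Iteration.} Let $d_k:=\TV(\nu Q^k,\pi_\eta)$. Suppose that $d_k>\ep$ for some $k\le3n\lceil\log_2(1/\ep)\rceil$. We have $\|\nu\|_2^2\le\kappa(1+\chi^2(\nu\|\pi))$. By Lemma~\ref{lem:occ} with $m=0$, the probability densities $\rho_\pm:=(\nu Q^k-\pi_\eta)_\pm/d_k$ satisfy
\[
\|\rho_\pm\|_2\le C\kappa^2(k+1)\|\nu\|_2/\ep\le C_1e^{C\ell}\le e^q .
\]
Step~1 gives $\TV(\rho_+Q^{3n},\rho_-Q^{3n})\le1/2$, that is, $d_{k+3n}\le d_k/2$. Therefore $d_k\le\ep$ once $k\ge3n\lceil\log_2(1/\ep)\rceil$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{pf:smooth}

\emph{Smoothing.} We use the coupling by change of measure of \cite{ATW06}. Let $t\le1/\Gamma$. Drive two reflected processes from $x$ and $y$ by the same Brownian motion. Until they meet, add to the second a drift of size $v=2|x-y|/t$ pointing towards the first. By convexity, reflection does not increase their distance. Since $\Gamma|x-y|\le v/2$, the distance decreases at speed at least $v/2$, so they meet by time $t$. The Girsanov density has second moment at most $e^{v^2t/2}$. Hence
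\[
|P_tf(y)-P_tf(x)|^2\le\big(e^{2|x-y|^2/t}-1\big)\|f\|_\infty^2,\qquad(P_tf(y))^2\le e^{2|x-y|^2/t}P_t(f^2)(x).
\]
The first inequality and the semigroup property give the gradient bound.

By a homothety centered at $y$, we have $\pi_0(B(y,\sqrt t))\ge e^{-\Gamma^2}(\sqrt t/\Gamma)^d$. Apply the second inequality to $|f|^{q/2}$ and integrate over $x\in B(y,\sqrt t)$. With Jensen's inequality this gives
\[
\|P_tf\|_\infty\le\big(e^{2+\Gamma^2}(\Gamma/\sqrt t)^d\big)^{1/q}\|f\|_q .
\]
By the choice of $q$, this is the second bound in \eqref{eq:smooth} for $t\le\eta$. Larger $t$ follow by contraction.

\emph{Gradient of $u$.} On a $C^{1,1}$ domain, the $L^q$ domain of $\cL$ consists of the $W^{2,q}$ functions with zero normal derivative \cite[Section~2.4]{Gri85}. Since $q>d$, they lie in $C^1(\cC)$. We use this fact only qualitatively. Write
\[
u=\int_0^\infty e^{-t}u_t\,dt,\qquad u_t:=P_t(u-\cL u),
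\]
and put $r_t:=\min\{\sqrt t,1\}$. By \eqref{eq:smooth} and Lemma~\ref{lem:op},
\[
\|u_t\|_\infty+r_t\|\nabla u_t\|_\infty\lesssim\max\{1,\eta/t\}^{1/4},\qquad\|\nabla\cL u_t\|_\infty\lesssim r_t^{-3}\quad(t\ge\eta).
\]
Thus $\|u\|_\infty+\|\nabla u\|_\infty\lesssim1$. Moreover, the times $t\le t_0:=(8\Gamma\varrho)^2$ contribute $O(\sqrt\eta)$ to $\nabla u$.

\emph{An exit estimate.} Fix $p$ and $x$ as in \eqref{eq:normal}. For $2\varrho\le\lambda\le1/(4\Gamma)$, let $\sigma_\lambda$ be the first time the reference started at $x$ reaches $\partial\cC$ or $\partial B(p,\lambda)$. On $\cC\cap B(p,\lambda)$ put $y_1:=\nn(p)\cdot(p-y)\in[0,\lambda]$ and
\[
H(y):=|y-p|^2+4d\,y_1(2\lambda-y_1).
\]
Then $H\ge|y-p|^2$, $\Delta H=-6d$ and $|\nabla H|\le10d\lambda$. So $\cL H\le-1$, and optional stopping gives
\begin{equation}\label{eq:exit}
\E\sigma_\lambda+\E|Y_{\sigma_\lambda}-p|^2\le H(x)\le18d\varrho\lambda .
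\end{equation}
For $2\varrho\le s<\lambda$, the same bound at radius $s$ shows that
\[
\mathbb P(|Y_{\sigma_\lambda}-p|>s)\le\mathbb P(|Y_{\sigma_s}-p|=s)\le18d\varrho/s .
\]
Integrating in $s$ gives $\E|Y_{\sigma_\lambda}-p|\lesssim\sqrt\eta$.

\emph{The normal derivative.} For $t\ge t_0$ let $\lambda=r_t/(4\Gamma)$ and $v:=\nn(p)\cdot\nabla u_t$. This function is continuous on $\cC$ and locally $W^{2,q}$ in the interior, where
\[
\Delta v-\nabla U_0\cdot\nabla v=\nn(p)\cdot\big(\nabla\cL u_t+\nabla^2U_0\nabla u_t\big)=O(r_t^{-3}).
\]
On $\partial\cC$, the Neumann condition gives $v(y)=(\nn(p)-\nn(y))\cdot\nabla u_t(y)$. On $\partial B(p,\lambda)$ we have $|v|\lesssim1/r_t$. In both cases $|v(y)|\lesssim|y-p|/r_t^2$. The It\^o--Krylov formula and \eqref{eq:exit} now give
\[
|v(x)|\lesssim r_t^{-2}\,\E|Y_{\sigma_\lambda}-p|+r_t^{-3}\,\E\sigma_\lambda\lesssim\sqrt\eta\,r_t^{-2}.
\]
Since $\int_{t_0}^\infty e^{-t}r_t^{-2}dt\le Cq$, we obtain \eqref{eq:normal}. \qed

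\subsection{Proof of Lemma~\ref{lem:step}}\label{pf:step}

Let $\eta_x:=\eta a(x)\le\Gamma\eta$. Start \eqref{eq:RLD} at $x$, and put $z_t:=x-t\nabla U_0(x)+\sqrt2W_t$. Then $y:=Y_{\eta_x}$ has law $Q(x,\cdot)$. With $z:=z_{\eta_x}$, the point $\hat x:=\mathcal P_\cC z$ has law $\hat Q(x,\cdot)$.

Let $\Omega_0$ be the event that $Y_t$ and $z_t$ stay in the open ball $B(x,\varrho)$ up to time $\eta_x$. Until $Y$ leaves this ball, It\^o's formula and convexity give
\[
|Y_t-x|^2\le(2d+2\Gamma\varrho)t+N_t,
\]
where $N$ is a martingale with $\langle N\rangle_t\le8\varrho^2t$. The same holds for $z_t$. Since $(2d+2\Gamma\varrho)\eta_x\le\varrho^2/2$, the exponential martingale inequality gives
\[
\mathbb P(\Omega_0^c)\le2e^{-\varrho^2/(64\eta_x)}\le2\theta .
\]
So $\Omega_0^c$ contributes $O(\eta^2\|u\|_*)$ to $\hat Qu-Qu$. On $\Omega_0$,
\begin{equation}\label{eq:diff}
\Big|y-z+\int_0^{\eta_x}\nn(Y_t)\,dL_t\Big|\le\eta_x\Gamma\varrho\lesssim\eta^{3/2}.
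\end{equation}

Suppose $x\notin\cB$. On $\Omega_0$ there is neither reflection nor projection, so $|u(\hat x)-u(y)|\lesssim\eta^{3/2}\|u\|_*$. The drifts of the two processes, stopped on leaving the ball, differ by at most $\Gamma\varrho$. By Girsanov's theorem and Pinsker's inequality, the two kernels are within total variation distance $\Gamma\varrho\sqrt{\eta_x}+2\theta\lesssim\eta$.

Suppose $x\in\cB$. The total variation bound is then trivial. Let $p$ be a nearest boundary point. On $\Omega_0$, the path $Y$ and the point $\hat x$ lie in $B(p,2\varrho)$, where all normals are within $2\Gamma\varrho\le1/4$ of $\nn(p)$. By \eqref{eq:diff}, the reflection integral has norm at most $3\varrho$. Hence $L_{\eta_x}\le4\varrho$. The vector $z-\hat x$ is zero or normal at $\hat x$, and has length at most $\varrho$. It follows that
\[
\hat x-y=\alpha\,\nn(p)+O(\eta),\qquad|\alpha|\le4\varrho .
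\]
Integrate $\nabla u$ along the segment from $y$ to $\hat x$ and use Lemma~\ref{lem:smooth}. This gives $|u(\hat x)-u(y)|\lesssim\eta\|u\|_*$. \qed

\subsection{Proof of Lemma~\ref{lem:occ2}}\label{pf:occ2}

By \eqref{eq:smooth}, $T_s$ maps $L^q$ into $C(\cC)$ with norm at most $C\max\{1,s^{-1/4}\}$. For functions in the $L^q$ domain of $A$, the integrals leading to \eqref{eq:dynkin} and \eqref{eq:duhamel} therefore converge uniformly. So, with continuous versions, \eqref{eq:dynkin} and \eqref{eq:local} hold at every point of $\cC$. We may integrate them against laws that charge the boundary.

\emph{(i)} Keep the notation of Appendix~\ref{pf:step}, and let $o$ be the center of an inscribed ball of radius $1/\Gamma$. As in the regulator estimate of \cite{TWWZZ26},
\[
|\hat x-o|^2\le|z-o|^2-2|z-\hat x|/\Gamma,\qquad\E|z-o|^2\le|x-o|^2+O(\eta).
\]
Summing over $N$ steps shows that the expected total length of the projections is $\lesssim1+N\eta$.

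Let $\phi:=\operatorname{dist}(\cdot,\partial\cC)$. Let $\psi$ be concave, nondecreasing and 1-Lipschitz, with $\psi''=-1/(3\varrho)$ on $[-\varrho,2\varrho]$ and $\psi$ constant on $[2\varrho,\infty)$. If $p$ is a boundary point nearest to $x$, then
\[
\phi(\hat x)\le\nn(p)\cdot(p-\hat x)\le\phi(x)+\sqrt{2\eta_x}\,\xi+\Gamma\eta_x+|z-\hat x|,
\]
where $\xi$ is standard normal. Since $\sqrt{2\eta_x}\le\varrho$, concavity gives
\[
\E\psi(\phi(\hat x))\le\psi(\phi(x))-c\,\frac\eta\varrho\,\one_\cB(x)+\Gamma\eta_x+\E|z-\hat x| .
\]
Summing over $N$ steps yields $(\eta/\varrho)N\bar\nu(\cB)\lesssim1+N\eta\le2N\eta$. This proves (i).

\emph{(ii)} Let $\|G\|_\infty=1$ and $u:=\int_0^\infty P_tG\,dt$. Interpolation gives $\|P_tG\|_q\le e^{-2t/(qC_P)}$, so $\|u\|_*\lesssim1$. Since $Au=\eta G$, identity \eqref{eq:dynkin} gives
\[
\eta\,\bar\nu(aM_1G)=\bar\nu(u-\hat Qu)+\bar\nu(\hat Qu-Qu).
\]
The first term telescopes and is $O(1/N)$. The second is $O(\eta^{3/2})$, by (i) and Lemma~\ref{lem:step}.

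\emph{(iii)} Let $0\le F\le1$. For $t\le1/2$,
\[
QF(x)=T_{ta(x)}\big(T_{(1-t)a(x)}F\big)(x)\le R_tF^\sharp(x).
\]
Hence $QF\le2M_1F^\sharp\le2aM_1F^\sharp$. Also $\bar\nu(F)\le\bar\nu(\hat QF)+1/N$. By (i), (ii) and Lemma~\ref{lem:step},
\[
\bar\nu(F)\le\bar\nu(QF)+O(\zeta)\le2\kappa\,\pi_0(F^\sharp)+O(\zeta).
\]
Finally, \eqref{eq:max} and \eqref{eq:interp} give $\pi_0(F^\sharp)\lesssim\|F\|_{q'}\lesssim\pi_0(F)+\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:RALMC}}\label{pf:RALMC}

Put $\beta:=\sqrt\eta+\delta(\eta)$, $\mu:=\hat\pi_\eta$ and $\hat b:=\sup_{\tau\le\eta}\TV(\hat\pi_\tau,\pi)$. We first prove (i), (ii) and
\begin{equation}\label{eq:low2}
\delta(\eta)\lesssim\hat b+\sqrt\eta .
\end{equation}
If $\varrho>1/(8\Gamma)$, then $1\lesssim\sqrt\eta$ and these three claims are trivial. So assume $\varrho\le1/(8\Gamma)$. Taking $\nu=\mu$ and $N\to\infty$ shows that Lemma~\ref{lem:occ2} holds for $\mu$ with $\zeta=\sqrt\eta$.

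Let $n:=1+\lceil\Gamma q^2/\eta\rceil$, and let $|f|\le1$ with $\pi(f)=0$. For $1\le j\le n$, Lemma~\ref{lem:op} gives $\|g_j\|_*\lesssim1/(j\eta)$. By \eqref{eq:gap} and interpolation, $\|g_{n-1}\|_q\lesssim\theta^2$. Thus $\|g_n\|_*\lesssim\theta^2/\eta$. Lemmas~\ref{lem:smooth} and~\ref{lem:step} now give
\begin{equation}\label{eq:small}
\|g_n\|_\infty+\|QAF\|_\infty\lesssim\theta,\qquad|\hat Qg_j-Qg_j|\lesssim\frac{\one_\cB+\sqrt\eta}{j+1}\quad(0\le j<n).
\end{equation}
For $j=0$ we used the total variation bound of Lemma~\ref{lem:step}. By \eqref{eq:smooth} and \eqref{eq:CS},
\begin{equation}\label{eq:point}
\|R_t(G^2)\|_\infty\lesssim t^{-1/4}\|G\|_{2q}^2,\qquad|K_tG|\lesssim t^{-1/8}V_t^{1/2}\|G\|_{2q} .
\end{equation}
With $t(s):=\lceil s\rceil-s$, we also have $\int_0^nt(s)^{-1/8}\,ds/(s+\theta)\lesssim1$.

\emph{Proof of (i).} Invariance gives $\mu(f)=\mu(g_n)+\sum_{j<n}\mu(\hat Qg_j-g_{j+1})$. By \eqref{eq:local}, \eqref{eq:small} and Lemma~\ref{lem:occ2}(i),
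\begin{equation}\label{eq:rep}
\mu(f)=-\mu(K_1G_0)-\int_0^n\mu\big(K_{t(s)}G_s\big)\frac{ds}{s+\theta}+O(\sqrt\eta).
\end{equation}
Lemma~\ref{lem:occ2}(iii), Lemma~\ref{lem:comm} and \eqref{eq:point} give
\[
\mu(V_t)\lesssim\beta,\qquad\mu\big(R_t(G^2)\big)\lesssim\|G\|_{2q'}^2+\beta\,t^{-1/4}\|G\|_{2q}^2 .
\]
Insert these in \eqref{eq:rep} through \eqref{eq:CS}. After scaling and centering, we find for every bounded Borel $f$ that
\[
|\mu(f)-\pi(f)|\lesssim\beta^{1/2}\|f\|_{2q'}+\beta\|f\|_\infty .
\]
Apply this to $f=K_tG$. By Lemma~\ref{lem:comm} and \eqref{eq:point},
\[
|\mu(K_tG)|\lesssim\beta\,t^{-1/8}\|G\|_{2q} .
\]
Substituting this into \eqref{eq:rep} gives $\TV(\mu,\pi)\lesssim\beta$.

\emph{Proof of (ii).} By \eqref{eq:local}, \eqref{eq:small} and \eqref{eq:point}, we have $|\hat Qg_j-g_{j+1}|\lesssim E_j$, where
\[
E_j:=\frac{\one_\cB+\sqrt\eta}{j+1}+\one_{\{j=0\}}V_1^{1/2}+\int_j^{j+1}t(s)^{-1/8}\,V_{t(s)}^{1/2}\,\frac{ds}{s+\theta}
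\]
does not depend on $f$. Let $N\ge2n$. Lemmas~\ref{lem:comm} and~\ref{lem:occ2} give $\bar\nu(V_t^{1/2})\lesssim(\beta+1/(N\eta))^{1/2}$. Use \eqref{eq:tele} with $\hat Q$ in place of $Q$, and average over $n\le m\le N$. This yields
\[
\min_{m\le N}\TV(\nu\hat Q^m,\pi)\lesssim\theta+\sum_{j<n}\bar\nu(E_j)\lesssim\Big(\beta+\frac1{N\eta}\Big)^{1/2}.
\]
The distance to $\mu$ does not increase along the chain. Together with (i), this gives a number $\mathsf P_0\le(\Gamma q)^C$ such that, for every $\nu$,
\[
\TV(\nu\hat Q^N,\mu)\le\mathsf P_0\Big(\beta+\frac1{N\eta}\Big)^{1/2}.
\]
If $\beta>1/(32\mathsf P_0^2)$, then (ii) is trivial. Otherwise take $N=\max\{2n,\lceil32\mathsf P_0^2/\eta\rceil\}$. The right side is then at most $1/4$, so $\hat Q^N$ contracts total variation by a factor $1/2$. Hence $\TV(\nu\hat Q^k,\mu)\le2^{-\lfloor k/N\rfloor}$. Since $N\eta\lesssim1$, part (ii) follows from (i).

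\emph{Proof of \eqref{eq:low2}.} We have $\pi(\cB)\le\hat b+\mu(\cB)$. By Lemmas~\ref{lem:step} and~\ref{lem:occ2}(i),
\[
\TV(\pi Q,\pi)\le\TV(\pi Q,\pi\hat Q)+2\hat b\lesssim\hat b+\sqrt\eta .
\]
Let $|G|\le1$, $\pi_0(G)=0$ and $0<r\le1$. The condition on $\varrho$ persists at stepsize $r\eta$, so Lemma~\ref{lem:occ2}(ii) gives
\[
|\hat\pi_{r\eta}(aM_rG)|\le\big(\Gamma\log(\Gamma/(r\eta))\big)^C\sqrt{r\eta}\lesssim\sqrt\eta .
\]
Therefore $|\pi_0(M_rG)|=Z|\pi(aM_rG)|\lesssim\hat b+\sqrt\eta$. Lemma~\ref{lem:conv} now gives \eqref{eq:low2}.

\emph{Proof of (iii).} Let $\eta\le\Gamma^{-3}$ and $\cB':=\{x\in\cC:\operatorname{dist}(x,\partial\cC)\le\sqrt\eta\}$. From any point of $\cB'$, the proposal crosses the supporting hyperplane at a nearest boundary point with probability at least $c$. It is then projected onto $\partial\cC$. Since $\pi(\partial\cC)=0$,
\[
\TV(\mu,\pi)\ge\mu(\partial\cC)\ge c\,\mu(\cB')\ge c\big(\pi(\cB')-\TV(\mu,\pi)\big).
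\]
The set $\cC\setminus\cB'$ lies in a homothetic copy of $\cC$ with ratio $1-\sqrt\eta/\Gamma$. So $\pi(\cB')\ge e^{-\Gamma^2}\sqrt\eta/\Gamma^2$, and $\TV(\mu,\pi)\ge c_\Gamma\sqrt\eta$. Combining this with \eqref{eq:low2} proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:delta}}\label{pf:delta}

\emph{(i)} The semigroup is strongly continuous on $L^1$, which gives the limit. The lower bound follows from $\|w-P_{kt}w\|_1\le k\|w-P_tw\|_1$ with $k=\lceil1/\eta\rceil$.

\emph{(ii)} For $v$ of finite energy and $|f|\le1$,
\begin{equation}\label{eq:energy}
\langle v-P_tv,f\rangle=\int_0^t\pi_0(\nabla v\cdot\nabla P_sf)\,ds .
\end{equation}
The coupling in Appendix~\ref{pf:smooth} uses only convexity and the Hessian bound. It gives $\|\nabla P_sf\|_\infty\le Cs^{-1/2}$ for $s\le1/L_0$. Thus $\|v-P_tv\|_1\le C\sqrt t\,\pi_0(|\nabla v|)$. This extends to functions of bounded variation by smooth approximation. Apply it to $v=w$ and use $|Dw|\le\kappa|Dh|$.

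\emph{(iii)} Let $v$ be smooth, convex and $\Lambda$-Lipschitz. Integration by parts gives $\pi_0(\Delta v)\le\Lambda\mathcal S$. Since $\Delta v\ge0$, a second integration by parts gives, for Lipschitz $g$ with $|g|\le1$,
\[
|\pi_0(\nabla v\cdot\nabla g)|\le\pi_0(\Delta v)+\Lambda\mathcal S\le2\Lambda\mathcal S .
\]
By convex extension to $\mathbb R^d$ and mollification, the bound holds without smoothness. Then \eqref{eq:energy} gives $\|h-P_th\|_1\le4\Lambda\mathcal S\,t$. Inequality \eqref{eq:chain} transfers this to $w=e^{-h}/Z$.

\emph{(iv)} We have
\[
\|\one_D-P_t\one_D\|_1=2\langle\one_D,\one_D-P_t\one_D\rangle=2\,\mathbb P_{\pi_0}(Y_0\in D,\,Y_t\notin D).
\]
By the spectral theorem, this is nondecreasing in $t$. \qed

\subsection{Proof of Corollary~\ref{cor:complexity}}\label{pf:complexity}

\emph{(i)} Proposition~\ref{prop:delta}(ii) gives $\delta(\eta)\le C\Gamma^2\sqrt\eta$. Take $\eta=\ep^2(\Gamma\log(\Gamma/\ep))^{-C_1}$ with $C_1$ large. The second term in Theorem~\ref{thm:RALMC}(ii) is then at most $\ep/2$. The first is at most $\ep/2$ once $k\ge(\mathsf P/\eta)\lceil\log_2(2/\ep)\rceil$.

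\emph{(ii)} Let $\ell_0$ be the logarithm of the sum of $e^2$, $1/\ep$, the initial divergence and the parameters in the claimed bound. Let $\ep':=\ep(\kappa\ell_0)^{-C_1}$. In the two cases take
\[
\eta=\min\{1/L_0,(\ep'/\mathcal V)^2\}\qquad\text{and}\qquad\eta=\ep'/(\Lambda\mathcal S)
\]
respectively. Proposition~\ref{prop:delta} gives $\delta(\eta)\le\kappa^C\ep'$, and the number $\ell$ of Theorem~\ref{thm:mixing} is at most $CC_1\ell_0$. For $C_1$ large, the hypothesis of that theorem holds with accuracy $\ep/2$, and Theorem~\ref{thm:bias} bounds the bias by $\ep/2$. The number of steps $C\ell^2(1+C_P/\eta)$ has the stated order. \qed

\end{document}
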